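\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\vec}{\mathbf}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\title[The true halting time of the Neumann series iteration]{Limit laws for the true halting time of the Neumann series iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhang and Trogdon found the limit law of an upper bound on the number of Neumann series iterations needed to solve $(I-M)\vec x=\vec b$, for Hermitian random matrices with $n^\alpha(1-\lambda_{\max})\to X$. We treat the number of iterations itself, for $\vec b$ uniform on the unit sphere and independent of $M$. Under their hypotheses, with $\alpha>1/2$ and a fixed tolerance, we find its leading order. We also give a necessary and sufficient condition for it to converge to $1/X$ after division by $(\alpha-\frac12)n^\alpha\log n$. Symmetry can be replaced by $\|M\|\le1$ and two conditions on the eigenvalues. A different law holds for Haar unitary matrices with a fixed number $m$ of rows and columns removed. There the upper bound has order $n^{1+1/m}$, while the true count has order $n^{1+1/(2m)}$ and limit law $|Z|^{-1/m}$, with $Z$ standard normal.
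\end{abstract}

\maketitle

\section{Introduction}
The Neumann series $(I-M)^{-1}=\sum_{i\ge0}M^i$ goes back to nineteenth century potential theory. Its partial sums give the iteration $\vec x_k=M\vec x_{k-1}+\vec b$, which is the common form of all stationary linear solvers. When $M$ is random, so is the number $k_\epsilon$ of steps needed to reach accuracy $\epsilon$.

The closest earlier work is that of Zhang and Trogdon \cite{ZT}. They consider $n\times n$ Hermitian matrices with spectrum in $(-1,1)$ such that
\begin{equation}\label{ZThyp}
n^\alpha(1-\lambda_{\max})\to X,\qquad n^\beta(1+\lambda_{\min})\to Y,\qquad \alpha\ge\beta>0,
\end{equation}
in distribution, where $X$ and $Y$ have continuous laws. For a fixed $\epsilon<1/2$ they prove that an operator norm bound $K_\epsilon\ge k_\epsilon$ satisfies $K_\epsilon/(n^\alpha\log(n^\alpha/\epsilon))\to1/X$. They leave $k_\epsilon$ open, and report that in simulations it does not appear to follow the same law.

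Here we determine $k_\epsilon$ for a uniformly random unit vector $\vec b$. For $\alpha>1/2$, our main theorem gives its leading order with no assumption on a Hermitian $M$ beyond theirs. In the two examples of \cite{ZT} the ratio $k_\epsilon/K_\epsilon$ tends to $1/2$ and $3/4$, and we also find the next order. The theorem allows $\epsilon$ to depend on $n$. It also covers non-normal contractions, provided that the eigenvalues in the right half plane lie in a sector at $1$ and a sum of Poisson kernels is not too large. A second theorem treats contractions with eigenvalues from a radial determinantal ensemble, which approach the whole unit circle. In that case $K_\epsilon$ overestimates $k_\epsilon$ by a power of $n$, and the two have different limit laws.

Universality of halting times was observed for many algorithms in \cite{DMOT}. Deift and Trogdon \cite{DT} proved it for eigenvalue algorithms by reducing the halting time to extreme eigenvalues and eigenvector components, and we follow that general plan. In the regimes of \cite{PMPP}, by contrast, halting times of first-order methods become deterministic. Our limits are random. They are universal in the weight of the radial ensemble (Theorem~\ref{t:circle}) and, for products of random projections, in the subgaussian law of the entries (Proposition~\ref{p:proj}).

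Section 2 fixes the algorithm and the halting times. Section 3 contains the two theorems and four examples. The theorems are proved in Sections 4 and 5, and the appendix verifies the hypotheses for one of the examples.

\section{The algorithm}
\subsection{The Neumann series iteration}
Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{definition}
A matrix $M\in\mathbb F^{n\times n}$ is a \emph{stable contraction} if $\|M\|\le1$ and its eigenvalues $\lambda_1,\dots,\lambda_n$ lie in the open unit disk. Eigenvalues are always listed with algebraic multiplicity. We put $d_j=1-|\lambda_j|$ and
\[
P_z(w)=\frac{1-|z|^2}{|1-\bar zw|^2},\qquad D(M)=\max_{|w|=1}\sum_{j=1}^nP_{\lambda_j}(w)\le\sum_{j=1}^n\frac2{d_j}.
\]
\end{definition}

A Hermitian matrix with spectrum in $(-1,1)$ is a stable contraction. Starting from $\vec x_0=\vec 0$, the error and the residual of the iteration are
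\[
\vec x-\vec x_k=M^k(I-M)^{-1}\vec b,\qquad \vec b-(I-M)\vec x_k=M^k\vec b.
\]

\subsection{Halting criterion}
We use the halting times and upper bounds of \cite{ZT}.

\begin{definition}
For a unit vector $\vec b$ and $\epsilon>0$, let
\begin{align*}
k_\epsilon&=\min\{k:\|M^k(I-M)^{-1}\vec b\|<\epsilon\},& k^*_\epsilon&=\min\{k:\|M^k\vec b\|<\epsilon\},\\
K_\epsilon&=\min\{k:\|M^k(I-M)^{-1}\|<\epsilon\},& K^*_\epsilon&=\min\{k:\|M^k\|<\epsilon\}.
\end{align*}
\end{definition}

All four norms are nonincreasing in $k$, because $\|M\|\le1$. To handle both criteria together we write $f_k(z)=z^k(1-z)^{-s}$. We take $s=1$, except that $s=0$ for the starred times.

We call $\vec b$ \emph{isotropic} if it is uniform on the unit sphere of $\mathbb F^n$ and independent of $M$. Suppose the law of $M$ is invariant under orthogonal conjugation (unitary if $\mathbb F=\mathbb C$). Then every deterministic unit vector gives the same joint law of eigenvalues and halting times as an isotropic one, so our results apply to it too.

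As usual, $\xi_n=O_P(c_n)$ means that $\xi_n/c_n$ is bounded in probability as $n\to\infty$, and $\xi_n=o_P(c_n)$ means that it tends to $0$ in probability. ``With high probability'' means with probability tending to $1$.

\section{Results}
\subsection{Main theorems}
Fix $\alpha>0$ and let $M_n\in\mathbb F^{n\times n}$ be random stable contractions. Call an eigenvalue \emph{right} if its real part is positive and \emph{left} otherwise. List the numbers $n^\alpha(1-|\lambda|)$ as $X_1\le X_2\le\cdots$ for the right eigenvalues and as $Y_1\le Y_2\le\cdots$ for the left ones. Pad both lists with $+\infty$ to length $n$, and let $\mathcal N(x)=\#\{j:X_j\le x\}$. Our assumptions are the following.
\begin{itemize}
\item[(A1)] $X_1\to X$ in distribution, $0<X<\infty$ almost surely, and $1/Y_1=O_P(1)$.
\item[(A2)] The maximum $S$ of $|1-\lambda|/(1-|\lambda|)$ over the right eigenvalues is $O_P(1)$.
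\item[(A3)] Either the $M_n$ are normal, or $D(M_n)=o_P(n^\alpha\log n)$.
\end{itemize}
For Hermitian matrices (A2) and (A3) are automatic, and \eqref{ZThyp} implies (A1).

\begin{theorem}\label{t:main}
Assume (A1)--(A3) and let $\vec b$ be isotropic.

\textup{(a)} Let $\epsilon=\epsilon_n\in(0,1/2]$ be any deterministic sequence. Put $L=\log(n^\alpha/\epsilon)$, $u=L$ and $v=\log(1/\epsilon)$. Then
\begin{align}
\frac{K_\epsilon}{n^\alpha}&=\max\Big\{\frac u{X_1},\frac v{Y_1}\Big\}+o_P(L),\label{eq:K}\\
\frac{k_\epsilon}{n^\alpha}&=\max_{1\le j\le n}\max\Big\{\frac{(u-\frac12\log\frac nj)_+}{X_j},\frac{(v-\frac12\log\frac nj)_+}{Y_j}\Big\}+o_P(L).\label{eq:k}
\end{align}
The same formulas with $u$ replaced by $v$ hold for $K^*_\epsilon$ and $k^*_\epsilon$.

\textup{(b)} Let $\alpha>1/2$ and fix $\epsilon\in(0,1/2]$. Then
\[
\frac{k_\epsilon}{(\alpha-\frac12)n^\alpha\log n}\to\frac1X\quad\text{in distribution}
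\]
if and only if
\begin{equation}\label{eq:count}
\PP\big(\mathcal N(tX_1)\le n^{(2\alpha-1)(t-1)+\eta}\big)\to1\quad\text{for all }t\ge1,\ \eta>0.
\end{equation}
In particular, this holds if $\mathcal N(x)\le n^{o_P(1)}$ for every fixed $x$.

\textup{(c)} In the setting of (b), suppose that $\mathcal N(x)\le n^{o_P(1)}$ for every fixed $x$ and that $1/(X_2-X_1)=O_P(1)$. Let $g$ be a standard normal variable in $\mathbb F$, with $\EE|g|^2=1$, independent of $X$. Then
\[
\Big(X_1,\ \frac{X_1(K_\epsilon-k_\epsilon)}{n^\alpha}-\frac12\log n\Big)\to(X,-\log|g|)
\]
in distribution. If the $M_n$ are Hermitian, then also
\[
(1-\lambda_{\max})k_\epsilon-\log\frac{n^{\alpha-1/2}}\epsilon\to\log\frac{|g|}X\quad\text{in distribution}.
\]
\end{theorem}

The theorem of \cite{ZT} follows from \eqref{eq:K} with $M_n$ Hermitian and $\epsilon$ fixed. Condition \eqref{eq:count} does not follow from \eqref{ZThyp}. For instance, if $\lambda_{\max}$ has multiplicity $\lfloor n/2\rfloor$, then (a) gives $k_\epsilon/K_\epsilon\to1$ for fixed $\epsilon$. Remark~\ref{r:sharp} below shows that the scale $n^\alpha\log n$ in (A3) is the correct one.

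\begin{remark}
It is conjectured in \cite[Remark 1]{ZT} that $K^*_\epsilon/(n^\alpha\log(1/\epsilon))\to\max\{1/X,1/Y\}$ under \eqref{ZThyp}. For Hermitian matrices $K_\epsilon^*=\lfloor\log\epsilon/\log\|M_n\|\rfloor+1$, so this ratio equals $\max\{1/X_1,1/Y_1\}+o_P(1)$. The conjecture therefore holds if $\alpha=\beta$ and the convergence in \eqref{ZThyp} is joint. If $\alpha>\beta$, the limit is $1/X$ instead.
\end{remark}

The second theorem concerns ensembles for which (A2) fails.

\begin{theorem}\label{t:circle}
Fix a real $m>0$. Let $\omega\ge0$ be integrable on $[0,1)$, with $\omega(r)\sim c_0(1-r)^{m-1}$ as $r\to1$ for some $c_0>0$. Let $M_n\in\mathbb C^{n\times n}$ be any random stable contractions whose eigenvalues have joint density proportional to
\[
\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_j\omega(|\lambda_j|)
\]
on the unit disk, and let $\vec b$ be isotropic.

\textup{(a)} If $\epsilon=\epsilon_n\le1/2$ and $\epsilon\sqrt n\to\infty$, then
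\[
\frac{k_\epsilon}{\kappa_n}\to|Z|^{-1/m}\ \text{ in distribution},\qquad \kappa_n=2n\Big(\frac{\sqrt n}{2\sqrt2\,(m+1)\epsilon}\Big)^{1/m},
\]
where $Z$ is a real standard normal variable.

\textup{(b)} If $\epsilon\in(0,1/2]$ is fixed, then $\PP\big(K_\epsilon\le y\,(\nu_nc_m(\epsilon))^{1/m}\big)\to e^{-y^{-m}}$ for all $y>0$, where
\[
\nu_n=\frac{2^mn^{m+1}}{\Gamma(m+2)},\qquad c_m(\epsilon)=\int_0^{2\pi}\Big(\log\frac1{\epsilon|1-e^{i\theta}|}\Big)_+^m\frac{d\theta}{2\pi}.
\]
\end{theorem}

\subsection{Examples}
Throughout this subsection $\epsilon\in(0,1/2]$ is fixed and all limits are in distribution. The first two ensembles are those of \cite{ZT}.

\subsubsection{Independent and identically distributed eigenvalues}
Let $M_n=Q\Lambda Q^T$, where $Q$ is Haar orthogonal and the diagonal matrix $\Lambda$, independent of $Q$, has independent entries uniform on $[-1,1]$. Then \eqref{ZThyp} holds with $\alpha=\beta=1$ and $X$ exponential of rate $1/2$. The one- and two-point intensities of $(X_j)$ are bounded. Hence $\EE\mathcal N(x)=O(1)$ and $\PP(X_1\le x,\,X_2-X_1<\eta)\le C_x\eta$ for $\eta\le1$. All parts of Theorem~\ref{t:main} apply, and for every deterministic unit vector $\vec b$,
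\[
\frac{n\log(n/\epsilon)}{k_\epsilon}\to2X,\qquad\frac{k_\epsilon}{K_\epsilon}\to\frac12.
\]
The factor $2$ agrees with the heavier tail reported in \cite[Remark 2]{ZT}.

\subsubsection{Jacobi unitary ensemble}
Let $M_n$ be the unitarily invariant Jacobi ensemble with weight $(1-\lambda)^{a}(1+\lambda)^{a'}$, for fixed $a,a'\ge0$. By \cite[Theorem 1.1 and Corollary 1.2]{KV}, its correlation kernel, rescaled at either edge, converges to a Bessel kernel uniformly on bounded sets, and the gap probabilities converge. So \eqref{ZThyp} holds with $\alpha=\beta=2$ and $\PP(X>t)=\det(I-\mathbb J_a)_{L^2(0,2t)}$, where $\mathbb J_a$ is the Bessel kernel. The intensities of $(X_j)$ are again bounded on bounded sets. All parts of Theorem~\ref{t:main} apply, and for every deterministic unit vector $\vec b$,
\[
\frac{k_\epsilon}{\frac32n^2\log n}\to\frac1X,\qquad\frac{k_\epsilon}{K_\epsilon}\to\frac34.
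\]

\subsubsection{Products of random projections}
The next ensemble is not normal. It is the iteration matrix of one sweep of the Kaczmarz method for a square system.

\begin{proposition}\label{p:proj}
Let the entries of $G\in\mathbb R^{n\times n}$ be independent copies of a subgaussian variable with mean $0$ and variance $1$. Let $\vec a_1^T,\dots,\vec a_n^T$ be its normalized rows. Put $M_n=(I-\vec a_n\vec a_n^T)\cdots(I-\vec a_1\vec a_1^T)$ if $G$ is invertible, and $M_n=0$ otherwise. Then for isotropic $\vec b$,
\[
\frac{k_\epsilon}{\frac32n^2\log n}\to\frac1X,\qquad \PP(X>x)=e^{-x/4-\sqrt{x/2}}.
\]
\end{proposition}

The proof is in Appendix~\ref{a:proj}.

\subsubsection{Truncated unitary matrices}
The upper left $n\times n$ block of a Haar unitary matrix of size $n+m$ satisfies the hypothesis of Theorem~\ref{t:circle} with $\omega(r)=(1-r^2)^{m-1}$ \cite{ZS}. For $m=1$ and every deterministic unit vector $\vec b$ we get
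\[
\frac{2\sqrt2\,\epsilon\,k_\epsilon}{n^{3/2}}\to\frac1{|Z|},\qquad\frac{K_\epsilon}{n^2\log(1/\epsilon)}\to\frac1{\mathcal E},
\]
where $\mathcal E$ is exponential with rate $1$.

\section{Lemmas and the proof of Theorem~\ref{t:main}}
We first replace $\vec b$ by a Frobenius norm, and then bound that norm in terms of eigenvalues.

\begin{lemma}\label{l:b}
Let $A\ne0$ be a matrix in $\mathbb F^{n\times n}$, let $\vec b$ be uniform on the unit sphere, and put $\xi=n\|A\vec b\|^2/\|A\|_F^2$. For $R\ge1$,
\[
\PP(\xi\ge R)\le1/R,\qquad\PP(\xi\le R^{-2})\le1/R+e(1+2R)^{-1/2}.
\]
\end{lemma}

\begin{proof}
The first bound holds because $\EE\xi=1$. By the singular value decomposition, $\xi$ has the law of $n\|\vec g\|^{-2}\sum w_j|g_j|^2$, where $\vec g$ is standard normal in $\mathbb F^n$, $w_j\ge0$ and $\sum w_j=1$. We have $\PP(\|\vec g\|^2>Rn)\le1/R$ and, over either field,
\[
\PP\Big(\sum w_j|g_j|^2\le\frac1R\Big)\le e\,\EE e^{-R\sum w_j|g_j|^2}\le e\prod_j(1+2Rw_j)^{-1/2}\le\frac e{\sqrt{1+2R}}.\qedhere
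\]
\end{proof}

In the next three lemmas $M$ is a stable contraction, $D=D(M)$, and
\[
B(z)=\prod_j\frac{z-\lambda_j}{1-\bar\lambda_jz},\qquad
\gamma(z,z')=\frac{(1-|z|^2)(1-|z'|^2)}{|1-\bar zz'|^2}=1-\Big|\frac{z-z'}{1-\bar zz'}\Big|^2.
\]
By the Cayley--Hamilton theorem, $B(M)=0$. The facts in the first lemma are standard; see \cite{BGG} for related estimates.

\begin{lemma}\label{l:contr}
\textup{(i)} If $F$ is analytic near the closed unit disk, then
\[
\|F(M)\|\le\max_{|w|=1}|F(w)|,\qquad\|F(M)\|_F^2\le D\int_0^{2\pi}|F(e^{i\theta})|^2\frac{d\theta}{2\pi}.
\]
\textup{(ii)} Unit eigenvectors for $\lambda_i$ and $\lambda_j$ satisfy $|\langle\vec v_i,\vec v_j\rangle|^2\le\gamma(\lambda_i,\lambda_j)$.

\noindent\textup{(iii)} The spectral projection $\Pi_j$ of a simple eigenvalue $\lambda_j$ satisfies
\[
\|\Pi_j\|^2\le|B_j(\lambda_j)|^{-2}=\prod_{i\ne j}(1-\gamma(\lambda_i,\lambda_j))^{-1},
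\]
where $B_j$ is $B$ without its $j$th factor.
\end{lemma}

\begin{proof}
By Sz.-Nagy's dilation theorem \cite[Ch.~I]{SF}, there is a unitary operator $U$ on a space containing $\mathbb C^n$ such that $M^k$ is the compression of $U^k$ for all $k\ge0$. This gives the first bound in (i), which is von Neumann's inequality. It also gives $\|F(M)\|_F^2\le\sum_i\|F(U)\vec e_i\|^2=\int|F|^2d\mu$, where $\mu$ is the sum of the spectral measures of $U$ at the basis vectors $\vec e_i$ of $\mathbb C^n$. The moments of $\mu$ are $\operatorname{tr}M^k=\sum_j\lambda_j^k$, so $d\mu=\sum_jP_{\lambda_j}(e^{i\theta})\,d\theta/2\pi$. This proves (i).

For (ii), apply the Cauchy--Schwarz inequality for the nonnegative form $I-M^*M$ to $(1-\lambda_i\bar\lambda_j)\langle\vec v_i,\vec v_j\rangle=\langle(I-M^*M)\vec v_i,\vec v_j\rangle$. For (iii), apply (i) to $\Pi_j=B_j(M)/B_j(\lambda_j)$.
\end{proof}

\begin{lemma}\label{l:B}
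Let $0<\delta\le1/2$ and $|z|<1$. If $|z-\lambda_i|\ge\delta d_i$ for all $i$, then $|B(z)|^{-1}\le\exp(9\delta^{-2}(1-|z|)D)$.
\end{lemma}

\begin{proof}
We have $|1-\bar\lambda_iz|\le2d_i+|z-\lambda_i|\le3|z-\lambda_i|/\delta$. Therefore
\[
|B(z)|^{-2}=\prod_i\Big(1+\frac{(1-|z|^2)(1-|\lambda_i|^2)}{|z-\lambda_i|^2}\Big)\le\exp\Big(\frac{18(1-|z|)}{\delta^2}\sum_iP_{\lambda_i}(z)\Big).
\]
The last sum is subharmonic in $z$, so it is at most $D$.
\end{proof}

The next lemma is our main tool. It says that non-normality costs at most a small fraction of the iterations plus a delay of order $D$. The idea of bounding $f(M)$ by changing $f$ modulo $B$ is classical; see \cite{PY,Ni}, and \cite{SRW} for powers of a matrix. The contour and the kernel below are modelled on constructions of Carleson and Jones \cite[Ch.~VIII]{Ga}.

\begin{lemma}\label{l:comp}
Let $0<\delta\le1/2$, $t=(1-\delta)k-17D/\delta^2$ and $a_j=e^{-td_j}|1-\lambda_j|^{-s}$. Then
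\[
\max_j|f_k(\lambda_j)|\le\|f_k(M)\|\le\max_ja_j,\qquad
\sum_j|f_k(\lambda_j)|^2\le\|f_k(M)\|_F^2\le\sum_ja_j^2.
\]
If $M$ is normal, the same holds with $t=k$.
\end{lemma}

\begin{proof}
The lower bounds and the normal case follow from the Schur form. Let $\Gamma$ be the positively oriented boundary of the union of the disks $|z-\lambda_j|<\delta d_j$. Split it into sets $\Gamma_j$, with $\Gamma_j$ contained in the $j$th circle. For $w$ near the unit circle put
\[
F(w)=\frac{B(w)}{2\pi i}\int_\Gamma\frac{f_k(z)}{B(z)}\Big(\frac1{w-z}+\frac{\bar z}{1-\bar zw}\Big)dz.
\]
By the residue theorem $F=B(r+h)$, where $r$ is the sum of the principal parts of $f_k/B$ at the eigenvalues and $h$ is analytic near the closed disk. Thus $F$ extends analytically to the closed disk, and $(F-f_k)/B$ is analytic in the open disk. Hence $F(M)=f_k(M)$.

Let $|w|=1$ and $z\in\Gamma_j$. The kernel in parentheses has modulus $P_z(w)$. Since $(1-\delta)d_j\le1-|z|\le\frac32d_j$ and $|w-z|\ge\frac12|w-\lambda_j|$, we have
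\[
P_z(w)\le12P_{\lambda_j}(w),\qquad|f_k(z)|\le\frac{2e^{-(1-\delta)kd_j}}{|1-\lambda_j|^s},\qquad\frac1{|B(z)|}\le e^{14Dd_j/\delta^2},
\]
where the last bound is Lemma~\ref{l:B}. The length of $\Gamma_j$ is at most $2\pi\delta d_j$, and $24\delta d_j\le12d_j\le D^{-1}e^{3Dd_j/\delta^2}$. It follows that
\[
|F(w)|\le\frac1D\sum_ja_jP_{\lambda_j}(w).
\]
Because $\sum_jP_{\lambda_j}\le D$, this gives $|F|\le\max_ja_j$ and $|F|^2\le D^{-1}\sum_ja_j^2P_{\lambda_j}$ on the circle. Each $P_{\lambda_j}$ has mean $1$ there, so Lemma~\ref{l:contr}(i) gives both upper bounds.
\end{proof}

\begin{remark}\label{r:sharp}
For any prescribed spectrum, a delay of order $D$ does occur for some complex stable contraction. Let $M$ be the adjoint of the backward shift on the model space $H^2\ominus BH^2$, and let $w$ attain the maximum that defines $D$. The function $\varphi(z)=(1-\overline{B(w)}B(z))/(1-\bar wz)$ lies in this space, and $\|\varphi\|^2=|B'(w)|=D$. Parseval's identity on the circle $|z|^2=1-1/k$ gives $\sum_{j<k}|\hat\varphi(j)|^2\le4ek$. Hence $\|M^k\|^2\ge1-4ek/D$. Since $\|I-M\|\le2$, we get $K_\epsilon\ge(1-4\epsilon^2)D/(4e)$. For fixed $\epsilon<1/2$, formula \eqref{eq:K} therefore fails for these matrices whenever $D/(n^\alpha\log n)\to\infty$.
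\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Letting $\delta\to0$ slowly in Lemma~\ref{l:comp}, we see that (A3) has the following consequence.
\begin{itemize}
\item[($*$)] If $k=k(M_n)\ge cn^\alpha\log n$ for a constant $c>0$, then the upper bounds of Lemma~\ref{l:comp} hold with $t=(1-o_P(1))k$, both for $M_n$ and for its restriction to any invariant subspace.
\end{itemize}

(a) In both the starred and unstarred cases, $e^u=n^{s\alpha}/\epsilon$ and $v\le u\le L$. Let $T$ be the maximum in \eqref{eq:k}. By (A1), $T=O_P(L)$. Fix $\eta>0$.

For the upper bound take $k=\lceil n^\alpha(T+2\eta L)\rceil$. With high probability, ($*$) holds with $t\ge n^\alpha(T+\eta L)$. By the definition of $T$, we have $e^{-TX_j}\le e^{-u}\sqrt{n/j}$ and $e^{-TY_j}\le e^{-v}\sqrt{n/j}$ for all finite $X_j$ and $Y_j$. Also, $|1-\lambda|\ge X_1n^{-\alpha}$ for right eigenvalues and $|1-\lambda|\ge1$ for left ones. So the numbers $a$ attached to $X_j$ and to $Y_j$ are at most
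\begin{equation}\label{eq:a}
\epsilon\sqrt{n/j}\,X_1^{-s}e^{-\eta LX_1}\quad\text{and}\quad\epsilon\sqrt{n/j}\,e^{-\eta LY_1},
\end{equation}
respectively. Since $L\ge\alpha\log n$,
\[
\frac{\|f_k(M_n)\|_F^2}{n\epsilon^2}\le(1+\log n)\big(X_1^{-2s}n^{-2\alpha\eta X_1}+n^{-2\alpha\eta Y_1}\big)=o_P(1).
\]
By Lemma~\ref{l:b}, the halting time is at most $k$ with high probability.

For the lower bound we may restrict to the event $T>\eta L$. Take $k=\lfloor n^\alpha(T-\eta L)\rfloor$. Suppose that $T$ is attained at $X_j$, so that $TX_j=u-\frac12\log(n/j)\le L$ and $X_j\le1/\eta$. Each of the first $j$ right eigenvalues has $-\log|\lambda|\le(1+o(1))X_jn^{-\alpha}$ and $|1-\lambda|\le Sn^{-\alpha}/\eta$. Hence it satisfies
\begin{equation}\label{eq:low}
|f_k(\lambda)|\ge\epsilon\sqrt{n/j}\,(\eta/S)^se^{\eta LX_1-o(L)}.
\end{equation}
If $T$ is attained at $Y_j$, the same holds for the first $j$ left eigenvalues, with $Y_1$ in place of $X_1$ and $1/2$ in place of $\eta/S$. In both cases Lemma~\ref{l:comp} shows that $\|f_k(M_n)\|_F^2/(n\epsilon^2)\to\infty$ in probability on this event. By Lemma~\ref{l:b} and monotonicity, the halting time exceeds $k$ outside an event of vanishing probability. As $\eta$ is arbitrary, \eqref{eq:k} follows.

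Now let $T$ be the maximum in \eqref{eq:K}. Then \eqref{eq:a} holds for all $j$ without the factor $\sqrt{n/j}$, and \eqref{eq:low} holds for $j=1$ without it. The operator norm bounds of Lemma~\ref{l:comp} give \eqref{eq:K}.

(b) Now $v=O(1)$, so \eqref{eq:k} reads
\[
\frac{k_\epsilon}{(\alpha-\frac12)n^\alpha\log n}=\frac{R_n}{X_1}+o_P(1),\qquad
R_n=\max_j\frac{X_1}{X_j}\Big(1+\frac{\log j}{(2\alpha-1)\log n}\Big)\ge1.
\]
If $R_n/X_1\to1/X$ in distribution, then the nonnegative variable $\arctan(R_n/X_1)-\arctan(1/X_1)$ has mean tending to $0$, and so $R_n\to1$ in probability. The converse is clear. It remains to show that $R_n\to1$ is equivalent to \eqref{eq:count}.

Put $\eta'=\eta/(2\alpha-1)$. If the event in \eqref{eq:count} fails, the index $j=\mathcal N(tX_1)$ gives $R_n\ge1+\eta'/t$. So \eqref{eq:count} is necessary. For sufficiency, note that only indices with $X_j/X_1\le t_0=2\alpha/(2\alpha-1)$ can attain $R_n$. Apply \eqref{eq:count} on a finite grid of mesh at most $\eta$ in $[1,t_0]$ that contains the endpoints. For such an index $j$, choose a grid point $t\in[X_j/X_1,X_j/X_1+\eta]$. Then $j\le\mathcal N(tX_1)$, so the $j$th term is at most $(t+\eta')X_1/X_j\le1+\eta+\eta'$.

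(c) For small $c\in(0,1)$, the event
\[
c\le X_1\le1/c,\qquad X_2\ge(1+c)X_1,\qquad Y_1\ge c,\qquad S\le1/c
\]
has probability as close to $1$ as we wish for all large $n$. We work on this event. Let $\lambda$ be the eigenvalue that gives $X_1$. It is simple, and it is real if $\mathbb F=\mathbb R$. Let $\Pi$ be its spectral projection, and let $M'$ be the restriction of $M_n$ to the range of $I-\Pi$. For large $n$, every eigenvalue $\mu$ of $M'$ has $|\lambda-\mu|\ge\frac c2(1-|\mu|)$. Lemma~\ref{l:contr}(iii), Lemma~\ref{l:B} for $M'$, and (A3) give $1\le\|\Pi\|\le n^{o_P(1)}$.

For $h\in\{1,\sqrt n\}$ and fixed $y\in\mathbb R$, put
\[
k=k(h,y)=\Big\lfloor\frac1{-\log|\lambda|}\Big(y+\log\frac{\|\Pi\|}{\epsilon h|1-\lambda|}\Big)\Big\rfloor.
\]
Then $\|f_k(\lambda)\Pi\|=(1+o(1))\epsilon he^{-y}$. Also $k\ge c_1n^\alpha\log n$ for some $c_1>0$, because $\alpha>1/2$. Apply ($*$) to $M'$ and fix a large $x$. With high probability, for some $c_2>0$, the numbers $a$ satisfy:
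\begin{itemize}
\item $a\le S|1-\lambda|^{-1}e^{-t(1+c)(1-|\lambda|)}\le n^{-c_2}|f_k(\lambda)|$ for the at most $n^{o_P(1)}$ right eigenvalues of $M'$ with $X_j\le x$;
\item $a\le n^{\alpha-c_1x/2}\le n^{-1}$ for the other right eigenvalues;
\item $a\le n^{-c_2}$ for the left eigenvalues.
\end{itemize}
Since $\|I-\Pi\|\le n^{o_P(1)}$, the matrix $f_k(M_n)-f_k(\lambda)\Pi=f_k(M')(I-\Pi)$ has norm $o_P(1)$ when $h=1$, and Frobenius norm $o_P(\sqrt n)$ when $h=\sqrt n$.

As $\Pi$ has rank one, $g_n=\sqrt n\|\Pi\vec b\|/\|\Pi\|$ is independent of $M_n$ and converges in distribution to $|g|$. By Lemma~\ref{l:b},
\[
\|f_{k(1,y)}(M_n)\|=\epsilon e^{-y}+o_P(1),\qquad\|f_{k(\sqrt n,y)}(M_n)\vec b\|=\epsilon e^{-y}g_n+o_P(1).
\]
Using monotonicity and finite grids of values of $y$, we obtain
\[
K_\epsilon=k(1,0)+o_P(n^\alpha),\qquad k_\epsilon=k(\sqrt n,\log g_n)+o_P(n^\alpha).
\]
Since $-\log|\lambda|=X_1n^{-\alpha}(1+O(n^{-\alpha}))$, subtraction gives the first limit. In the Hermitian case $\|\Pi\|=1$ and $1-\lambda=X_1n^{-\alpha}$, which gives the second.
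\end{proof}

\section{Lemmas and the proof of Theorem~\ref{t:circle}}
We use standard facts about determinantal processes \cite[Ch.~4]{HKPV}. With respect to $\omega(|z|)\,dA(z)$, where $dA$ is area, the eigenvalues are determinantal with kernel
\[
\mathcal K(z,z')=\sum_{j=0}^{n-1}\frac{(z\bar z')^j}{h_j},\qquad h_j=2\pi\int_0^1r^{2j+1}\omega(r)\,dr\sim\frac{2\pi c_0\Gamma(m)}{(2j)^m}.
\]
Their intensity measure $\varrho$ is rotation invariant and has mass $n$. By Hadamard's inequality, the factorial moment measures are dominated by the product measures $\varrho^{\otimes p}$. Expanding the products, we get for $\phi,\chi\ge0$
\begin{gather}
\EE\prod_j(1+\phi(\lambda_j))\le e^{\int\phi\,d\varrho},\label{eq:H1}\\
\EE\sum_j\phi(\lambda_j)\prod_{i\ne j}(1+\chi(\lambda_j,\lambda_i))\le\int\phi(z)\,e^{\int\chi(z,\cdot)\,d\varrho}\varrho(dz).\label{eq:H2}
\end{gather}

Throughout this section $k=k_n$ is deterministic, and $N=\nu_nk^{-m}$ satisfies $c\le N\le C\sqrt n$ for some positive constants. Put
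\[
f(z)=\frac{z^k}{1-z},\qquad\tau=\frac{(\log n)^2}k,\qquad\mathbb A_t=\{1-t\le|z|<1\}.
\]
Then $n\tau=O(n^{-1/(2m)}(\log n)^2)$ and $1/\tau=n^{O(1)}$. The first two parts of the next lemma are the Poisson approximation that underlies the known Weibull law for the spectral radius \cite{GQ,Seo}.

\begin{lemma}\label{l:poisson}
\textup{(i)} Uniformly on $\mathbb A_{8\tau}$, $\varrho(dz)=(1+o(1))\,\nu_nm(1-r)^{m-1}dr\,\frac{d\theta}{2\pi}$, where $z=re^{i\theta}$.

\noindent\textup{(ii)} If $\phi=\phi_n$ takes values in $[0,1]$, vanishes off $\mathbb A_\tau$, and has $\int\phi\,d\varrho=O(1)$, then $\EE\prod_j(1-\phi(\lambda_j))=e^{-\int\phi\,d\varrho}+o(1)$.

\noindent\textup{(iii)} Let $\phi_a=\mathbf 1_{\mathbb A_\tau}\,a^2|f|^2/(1+a^2|f|^2)$. Then $\int\phi_a\,d\varrho=O(aN)$ uniformly in $a>0$. If $a\to0$ and $ak\to\infty$, then $\int\phi_a\,d\varrho\sim\frac12\Gamma(m+1)aN$.
\end{lemma}

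\begin{proof}
Since $n\tau\to0$, we have $\mathcal K(z,z)\sim\sum_{j<n}1/h_j\sim m\nu_n/(2\pi c_0)$ on $\mathbb A_{8\tau}$. This is (i).

The expectation in (ii) equals $\det(I-\sqrt\phi\,\mathcal K\sqrt\phi)$. The operator $\sqrt\phi\,\mathcal K\sqrt\phi$ is nonnegative and has trace $\int\phi\,d\varrho$. Monomials are orthogonal on $\mathbb A_\tau$, so its norm is at most
\[
\max_{j<n}h_j^{-1}\int_{\mathbb A_\tau}|z|^{2j}\omega\,dA=O((n\tau)^m)=o(1).
\]
Hence the logarithm of the determinant is $-(1+o(1))\int\phi\,d\varrho$.

For (iii), put $p=ar^k$ and $x=k(1-r)$. On a circle $|z|=r$ in $\mathbb A_\tau$, the mean of $\phi_a$ is
\[
\int_0^{2\pi}\frac{p^2}{p^2+|1-re^{i\theta}|^2}\frac{d\theta}{2\pi}=\frac{p^2}{\sqrt{(p^2+(1-r)^2)(p^2+(1+r)^2)}}\le ae^{-x}.
\]
If $a\to0$ and $ak\to\infty$, it is asymptotic to $ae^{-x}/2$ for each fixed $x$. By (i), the radial part of $\varrho$ is $(1+o(1))Nmx^{m-1}dx$. Integration gives the first claim, and dominated convergence gives the second.
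\end{proof}

Let $J=\{j:\lambda_j\in\mathbb A_\tau\}$ and $\Delta=\operatorname{diag}(f(\lambda_j))_{j\in J}$. We now show that $f(M_n)$ is close to a normal matrix.

\begin{lemma}\label{l:normal}
There is a matrix $Q=Q(M_n)$ with $|J|$ orthonormal columns such that $\|f(M_n)-Q\Delta Q^*\|_F=o_P(N)$.
\end{lemma}

\begin{proof}
The eigenvalues are almost surely simple. Write $\gamma_{ij}=\gamma(\lambda_i,\lambda_j)$.

\emph{Step 1: eigenvectors.} The mean of $\gamma(z,\cdot)$ over the circle of radius $r$ is $(1-|z|^2)(1-r^2)/(1-r^2|z|^2)$. So for every rotation invariant set $\mathbb A$,
\begin{equation}\label{eq:mean}
\int_{\mathbb A}\gamma(z,\cdot)\,d\varrho\le2(1-|z|)\varrho(\mathbb A).
\end{equation}
Let $\Sigma$ be the sum of $\gamma_{ij}$ over the pairs $i\ne j$ with $\lambda_i,\lambda_j\in\mathbb A_{8\tau}$. By Lemma~\ref{l:poisson}(i),
\[
\EE\Sigma\le16\tau\varrho(\mathbb A_{8\tau})^2=O(\tau N^2(\log n)^{4m})=o(1).
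\]
Let $V$ have the unit eigenvectors $\vec v_j$, $j\in J$, as its columns. Lemma~\ref{l:contr}(ii) gives $\|V^*V-I\|_F^2\le\Sigma$. Hence $Q=V(V^*V)^{-1/2}$ satisfies $\|V-Q\|=o_P(1)$.

If $j\in J$ and $\lambda_i\notin\mathbb A_{8\tau}$, then $\gamma_{ij}\le4d_j/d_i\le1/2$. So with high probability $\gamma_{ij}\le1/2$ for all $j\in J$ and $i\ne j$. By Lemma~\ref{l:contr}(iii), we then have
\[
\|\Pi_j\|^2\le p_j:=\prod_{i\ne j}(1+2\gamma_{ij}),\qquad j\in J.
\]

\emph{Step 2: eigenvalues in $\mathbb A_\tau$.} By Lemma~\ref{l:poisson}(iii),
\[
\PP(\|\Delta\|>RN)\le2\int\phi_{1/(RN)}\,d\varrho=O(1/R).
\]
When $\|\Delta\|\le RN$, we have $|f(\lambda_j)|^2\le(1+R^2)N^2\phi_{1/N}(\lambda_j)$ for $j\in J$. Moreover $\EE\sum_j\phi_{1/N}(\lambda_j)=O(1)$, and \eqref{eq:H2} and \eqref{eq:mean} give
\[
\EE\sum_{j\in J}\phi_{1/N}(\lambda_j)(p_j-1)\le(e^{4n\tau}-1)\int\phi_{1/N}\,d\varrho=o(1).
\]
Therefore $\|\Delta\|_F=O_P(N)$ and $\sum_{j\in J}|f(\lambda_j)|^2(p_j-1)=o_P(N^2)$.

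Write $\Pi_j=\vec v_j(\vec v_j+\vec w_j)^*$, where $\vec w_j\perp\vec v_j$ and $\|\vec w_j\|^2=\|\Pi_j\|^2-1$. If $W$ has columns $\vec w_j$, the last estimate gives $\|\Delta W^*\|_F=o_P(N)$. Hence
\[
\Big\|\sum_{j\in J}f(\lambda_j)\Pi_j-Q\Delta Q^*\Big\|_F\le\|V\Delta V^*-Q\Delta Q^*\|_F+\|V\|\|\Delta W^*\|_F=o_P(N).
\]

\emph{Step 3: the other eigenvalues.} Let $\Pi'=I-\sum_{j\in J}\Pi_j$, and let $M'$ be the restriction of $M_n$ to the range of $\Pi'$. Since $\EE\sum_{j\in J}p_j\le ne^{4n\tau}$, we have $\|\Pi'\|=O_P(n)$.

Let $|w|=1$. For $j\notin J$ we have $\tau P_{\lambda_j}(w)\le2$, and rotation invariance gives $\int P_z(w)\varrho(dz)=n$. Using $e^y\le1+2y$ on $[0,1]$ and \eqref{eq:H1}, we get
\[
\EE\exp\Big(\frac\tau2\sum_{j\notin J}P_{\lambda_j}(w)\Big)\le e^{n\tau}=O(1).
\]
Moving $w$ along the circle by at most $\tau$ changes each term of the sum by a factor of at most $4$. Markov's inequality and a union bound over $O(1/\tau)=n^{O(1)}$ points give $D(M')=O_P(\tau^{-1}\log n)=o_P(k)$. So with high probability Lemma~\ref{l:comp}, applied to $M'$ with $\delta=1/2$, has $t\ge k/4$. Then
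\[
\|f(M_n)\Pi'\|_F\le\|\Pi'\|\,\sqrt n\,\tau^{-1}e^{-(\log n)^2/4}=o_P(1).
\]
Together with Step 2 and $N\ge c$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:circle}]
(a) Fix $y>0$ and take $k=\lfloor y\kappa_n\rfloor$. Then
\[
N\sim\frac{2\sqrt2\,\epsilon\sqrt n}{\Gamma(m+1)y^m},
\]
which is in the allowed range. By Lemmas~\ref{l:normal} and~\ref{l:b}, $\|f(M_n)\vec b\|=\|\Delta Q^*\vec b\|+o_P(\epsilon)$. Writing $\vec b$ as a normalized complex Gaussian vector, we have
\[
\frac{\|\Delta Q^*\vec b\|^2}{\epsilon^2}=(1+o_P(1))\,\Xi_n,\qquad\Xi_n=\frac1{n\epsilon^2}\sum_{j\in J}|f(\lambda_j)|^2\mathcal E_j,
\]
where, given $M_n$, the $\mathcal E_j$ are independent exponential variables of rate $1$. For $\xi>0$ put $a=\sqrt\xi/(\epsilon\sqrt n)$, so that $a\to0$ and $ak\to\infty$. By Lemma~\ref{l:poisson}(ii) and (iii),
\[
\EE e^{-\xi\Xi_n}=\EE\prod_j(1-\phi_a(\lambda_j))\to\exp(-\sqrt{2\xi}\,y^{-m}).
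\]
This is the Laplace transform of the L\'evy distributed variable $y^{-2m}/Z^2$. Hence $\|f(M_n)\vec b\|/\epsilon\to y^{-m}/|Z|$ in distribution. By monotonicity,
\[
\PP(k_\epsilon\le y\kappa_n)=\PP(\|f(M_n)\vec b\|<\epsilon)\to\PP(|Z|^{-1/m}<y).
\]

(b) Take $k=\lfloor y(\nu_nc_m(\epsilon))^{1/m}\rfloor$, so that $N\to y^{-m}/c_m(\epsilon)$. Lemma~\ref{l:normal} gives $\|f(M_n)\|=\|\Delta\|+o_P(1)$. For $q>0$, Lemma~\ref{l:poisson}(i) and the substitution $x=k(1-r)$ give
\[
\frac{\varrho\{z\in\mathbb A_\tau:|f(z)|\ge q\}}N\to\int_0^{2\pi}\!\!\int_0^\infty\mathbf 1\{e^{-x}\ge q|1-e^{i\theta}|\}\,mx^{m-1}dx\,\frac{d\theta}{2\pi}=c_m(q).
\]
Dominated convergence applies because $|f(re^{i\theta})|\le2e^{-x}/|1-e^{i\theta}|$. By Lemma~\ref{l:poisson}(ii), $\PP(\|\Delta\|<q)\to\exp(-y^{-m}c_m(q)/c_m(\epsilon))$. Since $c_m$ is continuous,
\[
\PP(K_\epsilon\le k)=\PP(\|f(M_n)\|<\epsilon)\to e^{-y^{-m}}.\qedhere
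\]
\end{proof}

\appendix
\section{Proof of Proposition~\ref{p:proj}}\label{a:proj}
We verify the hypotheses of Theorem~\ref{t:main}(b) with $\alpha=2$. Let $\sigma_1\le\sigma_2\le\cdots$ be the singular values of $G$. We use three known results, whose constants depend only on the law of the entries.
\begin{itemize}
\item[(F1)] $\PP(n\sigma_1^2>t)\to e^{-t/2-\sqrt t}$ for $t>0$ \cite[Theorem 1.3]{TV}.
\item[(F2)] $\PP(\sigma_j\le tj/\sqrt n)\le(Ct)^{j^2/2}+e^{-cn}$ for $0<t<1$ and $1/c<j<cn$ \cite[Theorem 1.4]{Ng}.
\item[(F3)] A $p\times q$ matrix with independent, centered, isotropic, uniformly subgaussian rows has norm at most $C(\sqrt p+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.6.1]{Ve}.
\end{itemize}
By (F1), $G$ is invertible with high probability, and we work on that event. Let $A$ have rows $\vec a_i^T$, and write $W=AA^T=I+T+T^T$ with $T$ strictly lower triangular.

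\emph{Step 1: norms.} By Bernstein's inequality, the rows of $G$ have lengths $(1+o_P(1))\sqrt n$, uniformly. Thus $\|A\|=O_P(1)$ by (F3). Take $t$ to be a small constant in (F2), use a union bound over $j\ge j_0$ with $j_0$ large, and use (F1) for $j<j_0$. This gives $\|G^{-1}\|_F^2=O_P(n)$, so $\|A^{-1}\|_F^2=O_P(n^2)$.

Let $G_1$ and $G_2$ be disjoint sets of at most $p$ rows of $G$. Condition on $G_2$ and apply (F3) to the restriction of $G_1$ to the row space of $G_2$. This gives $\|G_1G_2^T\|\le C\|G\|(\sqrt p+\sqrt{\log n})$ with probability $1-O(n^{-3})$. The case $p=1$ shows that $\max_{i\ne j}|W_{ij}|=o_P(1)$. Next split $T$ dyadically, as is usual for triangular truncations. Level $l\le\log_2n$ consists of off-diagonal blocks of $W$ of size at most $2^l$ that share no rows or columns. Hence, with high probability,
\[
\|T\|\le C\sum_{l\le\log_2n}\frac{2^{l/2}+\sqrt{\log n}}{\sqrt n}=O(1).
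\]

\emph{Step 2: the sector and the delay.} Apply the projections in turn to $\vec v\in\mathbb C^n$, and let the $i$th one subtract $y_i\vec a_i$. Then
\[
(I+T)\vec y=A\vec v,\qquad(I-M_n)\vec v=A^T\vec y,\qquad\|M_n\vec v\|^2=\|\vec v\|^2-\|\vec y\|^2.
\]
So $\|M_n\|<1$ and $(I-M_n)^{-1}=A^{-1}(I+T)A^{-T}$. If $\vec v$ is a unit eigenvector for $\lambda$, then
\[
|1-\lambda|=|\langle\vec y,(I+T)\vec y\rangle|\le(1+\|T\|)(1-|\lambda|^2).
\]
This gives (A2) and $1/Y_1=o_P(1)$. The moduli of the eigenvalues of a matrix sum to at most its trace norm, so
\[
\sum_j\frac1{d_j}\le2(1+\|T\|)\sum_j\frac1{|1-\lambda_j|}\le2(1+\|T\|)^2\|A^{-1}\|_F^2=O_P(n^2).
\]
This gives (A3) and $\mathcal N(x)=O_P(1)$.

\emph{Step 3: the limit of $X_1$.} We have $2(I-M_n)^{-1}=(A^TA)^{-1}+I+E$, where
\[
E=A^{-1}(T-T^T)A^{-T}=\sum_{i,j}\operatorname{sgn}(i-j)W_{ij}\vec c_i\vec c_j^T
\]
and the $\vec c_i$ are the columns of $A^{-1}$. Let $u_1,\dots,u_n$ be independent uniform variables on $[-1,1]$, independent of $A$, and let $U=\operatorname{diag}(u_i)$. The rows of $A$ are exchangeable, so replacing $\operatorname{sgn}(i-j)$ by $\operatorname{sgn}(u_i-u_j)$ does not change the law of $E$.

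We use Hoeffding's decomposition $\operatorname{sgn}(u_i-u_j)=u_i-u_j+\theta_{ij}$. Here $\theta_{ij}=-\theta_{ji}$, $|\theta_{ij}|\le1$, and $\theta_{ij}$ has mean zero given $u_i$ and also given $u_j$. So the $\theta_{ij}$ with $i<j$ are orthogonal. The linear part contributes $A^{-1}UA-A^TUA^{-T}$ to $E$, and this has norm $O_P(n)$. Given $A$, the rest has mean squared Frobenius norm at most
\[
4\sum_{i<j}W_{ij}^2\|\vec c_i\|^2\|\vec c_j\|^2\le2\max_{i\ne j}W_{ij}^2\,\|A^{-1}\|_F^4=o_P(n^4).
\]
Hence the numbers $\zeta_j=2n^{-2}/(1-\lambda_j)$ are the eigenvalues of a matrix at distance $\eta_n=o_P(1)$ from the positive definite matrix $H=n^{-2}(A^TA)^{-1}$.

By the Bauer--Fike theorem, the $\zeta_j$ lie in the union of the closed disks of radius $\eta_n$ about the eigenvalues of $H$. By continuity of eigenvalues, each component of this union contains some $\zeta_j$. Both $\operatorname{tr}H$ and $1/\|H\|$ are $O_P(1)$, so only $O_P(1)$ eigenvalues of $H$ exceed $\|H\|/2$. The component containing $\|H\|$ therefore has diameter $o_P(1)$, and some $\zeta_j$ equals $\|H\|+o_P(1)$.

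Whenever $1/\zeta_j=O_P(1)$, we have $n^2d_j=2\operatorname{Re}(1/\zeta_j)+o_P(1)$. Thus $X_1\le2/\|H\|+o_P(1)$. For the eigenvalue that attains $X_1$, (A2) now gives $1/\zeta_j=O_P(1)$. This $\zeta_j$ is within $\eta_n$ of $[0,\|H\|]$, so $X_1\ge2/\|H\|-o_P(1)$. We conclude that
\[
X_1=2/\|H\|+o_P(1)=2n\sigma_1^2+o_P(1).
\]
By (F1), assumption (A1) holds with the stated law, and Theorem~\ref{t:main}(b) completes the proof.\qed

\end{document}
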